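# A TIGHT MEMORY–SAMPLE–PASS TRADE-OFF FOR ROBUST PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust PCA (RPCA) asks for the column space of a low-rank matrix in which some entries have been replaced by outliers. Narayanamurthy and Vaswani asked whether it can be solved with nearly optimal memory and a nearly optimal number of samples at once. Their algorithm MERoP does so when the outliers are large and occupy a small fraction of each row. We show that the two goals are incompatible when outliers are frequent and cannot be recognized by their size, and we determine the trade-off. Suppose that the data have dimension $n$ and rank $r\gtrsim\log^2n$, and that each entry is clean with probability $p$. With $N$ passes and $M\gtrsim nr+r^2/p^2$ bits of memory, the necessary and sufficient number of samples is
$$\frac rp+\frac{nr^2}{NMp^2},$$
all up to logarithmic factors. In particular, a sample-optimal one-pass algorithm needs almost as much memory as it takes to store the whole data matrix. The lower bound is unconditional, and it holds for independent, uniformly distributed outliers.

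***Index Terms*—** Streaming robust PCA, memory lower bounds, bounded independence

## 1. INTRODUCTION

In video analytics, RPCA [1] separates a low-rank background from the foreground objects that occlude it. Slow or static objects can hide a pixel most of the time, so the tolerable fraction of outliers per row matters. Raising this fraction is a main aim of MERoP [2] and its dynamic versions [3]. The authors of [2] pose three questions: (A) how few samples suffice, (B) whether nearly optimal memory suffices at the same time, and (C) whether the running time can match that of an SVD. This paper answers (A) and (B) jointly as the outlier fraction approaches one.

**Problem Statement.** We observe vectors in $\mathbb R^n$,
$$y_t=\ell_t+x_t,\qquad \ell_t=Ua_t,\qquad t=1,\dots,d. \tag{1}$$
Here $U$ is $n\times r$ with rows $u_i'$, the $x_t$ are outlier vectors, and $'$ denotes transpose. Put $A=[a_1,\dots,a_d]$, and let $P$ be an orthonormal basis for $\mathrm{span}(U)$. The goal is an $n\times r$ orthonormal basis $\hat P$ with small error $\sin\theta_{\max}(\hat P,P)=\|(I-\hat P\hat P')P\|$.

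An *$N$-pass, $M$-bit algorithm* reads $y_1,\dots,y_d$ in order, $N$ times, and keeps $M$ bits between frames. It sees each frame exactly and may use unlimited computation and randomness. Its output is a function of its final state.

Throughout, $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may differ between occurrences. Logarithms are natural, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

**Contributions.** We prove matching upper and lower bounds on $d$ in terms of $M$ and $N$. With unlimited memory, $\tilde\Theta(r/p)$ samples suffice. The bounds show that:

1. one pass with nearly optimal memory $\tilde O(nr)$ requires $\tilde\Omega(r/p^2)$ samples;
2. one pass with $\tilde O(r/p)$ samples requires $\tilde\Omega(nr/p)$ bits, which is the size of the data matrix;
3. near-optimality in both memory and samples requires $\tilde\Omega(1/p)$ passes.

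None of these costs arises when the outlier locations can be recognized. So a lower bound on outlier magnitudes, as assumed in [2], can change the memory complexity of the problem by a polynomial factor.

## 2. ALGORITHM AND MAIN RESULT

### 2.1. A Time-Sharing Algorithm

Algorithm 1 first learns a few *anchor* rows. It uses them to find the coefficients of every later frame. It then gives its whole memory to one group of rows at a time.

Let $\mathcal L=\log(n/\varepsilon)$, $\alpha=\lceil Cr\mathcal L/p\rceil$ and $\eta=\varepsilon n^{-10}$. The *grid* is $\eta\mathbb Z\cap[-n,n]$. Entries are rounded to the grid when read, and those outside $[-n,n]$ are ignored. A prediction is a *$\tau$-match* if it is within $\tau$ of the rounded entry.

Put $c_0=0.02$, and let $\vartheta$ be a small absolute constant. An $\alpha\times r$ matrix is *spread* if:

- its norm is at most $2\sqrt\alpha$;
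- any $\alpha/2$ or more of its rows have least singular value at least $c_0\sqrt\alpha$;
- any $\vartheta\alpha$ or fewer of its rows have norm at most $c_0\sqrt\alpha/4$.

---

**Algorithm 1** Time-shared RPCA

**Parameters:** $\eta_1=n\eta$, $\eta_2=n^3\eta$, $\eta_3=n^6\eta$, $b=\lfloor M/(C\alpha\mathcal L)\rfloor$.

1. Store rows $1,\dots,\alpha$ of the first $\alpha$ frames. Among spread grid matrices $\hat U$ and $\hat A'$, choose the pair for which $\hat U\hat A$ has the most $\eta_1$-matches.
2. Cut the remaining frames into windows of length $\alpha$. For each window in each pass, until all $n$ rows are done:
   - (a) Pick up to $b$ new rows and store their entries in this window.
   - (b) For each frame $t$, let $\hat a_t$ be the grid vector $a$ for which $\hat Ua$ has the most $\eta_2$-matches on rows $1,\dots,\alpha$.
   - (c) For each picked row $i$, let $\hat v_i$ be the grid vector $v$ for which $(v'\hat a_t)_t$ has the most $\eta_3$-matches in row $i$. Discard the window.
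3. **Output** a basis $\hat P$ for the span of $\hat V=[\hat v_1,\dots,\hat v_n]'$.

---

### 2.2. Assumptions and Main Result

**Low-rank part.** The entries of $U$ and $A$ are independent standard Gaussians.

**Outliers.** Independently for each $(i,t)$, the entry $y_{it}$ equals $\ell_{it}$ with probability $p$. Otherwise it is an independent uniform draw from $[-B,B]$, where $B=10\sqrt{r\log n}$. With high probability this interval contains every clean entry too.

**Theorem 2.1 (Trade-off).** *Let $C\log^2n\le r\le n/C$ and $1/n\le p\le1$.*

1. *Let $M\ge nr$. If*
$$d\le c\max\Big\{\frac rp,\ \frac{nr^2}{NMp^2\log^4n}\Big\},$$
*then every $N$-pass, $M$-bit algorithm has $\sin\theta_{\max}(\hat P,P)>0.9$ with probability at least $0.9$.*

2. *Let $0<\varepsilon<1$, $\alpha\le n$ and $M\ge C\mathcal L(nr+\alpha^2)$. If*
$$d\ge C\max\Big\{\frac{r\mathcal L}p,\ \frac{nr^2\mathcal L^3}{NMp^2}\Big\},$$
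*then Algorithm 1 uses at most $N$ passes and $M$ bits, and $\sin\theta_{\max}(\hat P,P)\le\varepsilon$ with probability at least $1-n^{-10}$. This remains true for any outlier values that, given $(U,A)$, are independent with densities at most $n$.*

When $n\gtrsim r/p^2$, the two parts match for every memory size from $\tilde O(nr)$ upwards. Part 1 follows from a stronger statement, in which only $s$ rows are ever corrupted and the algorithm is given both an initial estimate and all the coefficients.

**Theorem 2.2 (Side information does not help).** *Let $r\ge C\log^2n$, $Cr\le s\le n$, $p\ge1/n$ and $M\ge sr$. Draw $U^\circ$, $A$ and $y_t^\circ$ from the model above with $s$ rows, and pad $U^\circ$ and $y_t^\circ$ with $n-s$ zero rows. For a fixed $n\times r$ matrix $U_0$ and $\delta>0$, put*
$$U=U_0+\delta U^\circ,\qquad y_t=U_0a_t+\delta y_t^\circ .$$
*Suppose that*
$$d\le c\max\Big\{\frac rp,\ \frac{sr^2}{NMp^2\log^4n}\Big\}. \tag{2}$$
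*Then every $N$-pass, $M$-bit algorithm, even with free access to $U_0$, $\delta$ and $A$, satisfies*
$$\mathbb E\|(I-\hat P\hat P')U\|_F^2\ge0.99\,\delta^2sr .$$

The proofs are in Section 4.

**Remark 2.3.** Ignoring the data and returning $\mathrm{span}(U_0)$ gives expected error at most $\delta^2sr$. So under (2), no algorithm improves appreciably on its initialization. Taking $\delta$ and $s/n$ small meets the initialization and per-column outlier assumptions of [2]. The obstruction comes from frequent small outliers in a row.

**Remark 2.4 (Recognizable outliers).** Suppose the outlier locations are known, for example because the outliers are very large. Then Algorithm 1 need only store the $O(p\alpha)$ clean entries of each row in a window, and it can take $b=n$. It uses one pass, $2\alpha=\tilde O(r/p)$ samples and $O(nr\mathcal L^2)$ bits. Thus matrix completion and RPCA have nearly the same sample complexity here, but at that sample size their one-pass memory needs differ by a factor $\tilde\Theta(1/p)$.

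**Table 1:** Resources for subspace recovery, ignoring condition numbers.

| Result | Outlier fraction per row | Outliers | Passes | Memory | Samples |
|---|---|---|---|---|---|
| MERoP [2] | small constant | large | 1 | $\tilde O(nr)$ | $\tilde O(r)$ |
| Remark 2.4 | $1-p$ | recognizable | 1 | $\tilde O(nr)$ | $\tilde O(r/p)$ |
| **Theorem 2.1** | $1-p$ | in the range of the data | $N$ | $M$ | $\tilde\Theta\big(\frac rp+\frac{nr^2}{NMp^2}\big)$ |

## 3. DISCUSSION

Batch RPCA can tolerate random outliers at a rate close to one [4]. The streaming guarantees in [2, 3] need a small outlier fraction, as does [5], where whole samples are corrupted. In these works, memory is compared with the size of the output.

The closest earlier lower bounds concern the *needle problem*. There, each item of a stream equals a hidden value with probability $p$ and is otherwise uniform. Lovett and Zhang [6] proved that detection requires $NMd=\tilde\Omega(1/p^2)$, and Braverman et al. [7] removed the logarithm. This is the analogue of our problem with one row and rank one. Even a perfect direct sum of that bound over all $nr$ parameters would fall short of Theorem 2.1 by a factor $r$. Related methods give trade-offs for sparse PCA and other planted structures [8].

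Memory lower bounds for linear regression [9] and noisy parities [10] rely on the cost of remembering the covariates. In RPCA all rows share the covariates $a_t$, so they can be cheap to store. Theorem 2.2 provides them for free.

Our proof has two main ingredients. The first, Proposition 4.2, shows that a $k$-wise independent string in which only a fraction $q$ of the symbols survive looks uniform to protocols that reveal much less than $k/q$ information. This holds over any alphabet. That bounded independence plus noise fools product tests was discovered by Haramaty, Lee and Viola [11], who applied it to decoding, and it was sharpened by Forbes and Kelley [12]. Their error bounds are additive. We need a multiplicative bound for events of probability about $e^{-k/q}$. To get it, we combine the telescoping idea of [12] with the density-restoring partitions of Göös, Pitassi and Watson [13].

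The second ingredient is a frequency splitting of the outlier channel, which extracts bounded independence from real low-rank data. We also use a correction device of Alon, Goldreich and Mansour [14] and a direct-sum argument in the style of Garg, Ma and Nguyen [15]. The analysis of the anchor step adapts the rank–sparsity argument of [16].

The results have three limitations. Algorithm 1 uses exhaustive search, so question (C) is not addressed. Ranks below $C\log^2n$ are not covered. The lower bound is not shown to be tight when $M$ is below $r^2/p^2$.

## 4. PROOFS

### 4.1. Bounded Independence and Heavy Noise

Let $\Sigma$ be a finite alphabet with the uniform measure. A *density* is a nonnegative function $f$ of mean one, and $\mathrm{KL}(f)=\mathbb E f\log f$. We write $f_I$ for the average of $f$ over the coordinates outside $I$. A random string is *$k$-wise uniform* if any $k$ of its coordinates are independent and uniform.

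Partition a set of at most $d$ coordinates into blocks $\mathcal B_1,\dots,\mathcal B_J$. Let $h\ge2$ be an integer, and assume
$$q\le1/4,\qquad q|\mathcal B_j|\le h/8,\qquad q^2d\le h/16. \tag{3}$$
Let $S$ contain each coordinate independently with probability $q$, and put $S_j=S\cap\mathcal B_j$. Then $\Pr(|S_j|>h)\le(e/8)^h\le e^{-h}$. Define
$$Tf(z)=\mathbb E_Sf_S(z_S),\qquad \zeta(D)=2q(D+J)/h+4J^3e^{-h/3}.$$

**Lemma 4.1.** *Let $Z$ be $5h$-wise uniform. Let $f_j$ be densities on $\Sigma^{\mathcal B_j}$ with $\sum_j\mathrm{KL}(f_j)\le D$. Then*
$$\mathbb E\prod_jTf_j(Z)\ge1-\zeta(D).$$

*Proof.* Call a density $g$ *dense* if $g_I\le2^{|I|}$ for every $I$.

*Step 1: dense factors.* We show that if every $g_j$ is dense and $Z$ is $4h$-wise uniform, then
$$\mathbb E\prod_jTg_j(Z)\ge1-4J^3e^{-h/3}. \tag{4}$$

Use the orthogonal (Efron–Stein) decomposition $g=\sum_Ig^{=I}$, for which $g_S=\sum_{I\subseteq S}g^{=I}$. For dense $g$ we have $\|g^{=I}\|_2^2\le\|g_I\|_2^2\le2^{|I|}$. Put
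$$F_j=\mathbb E_S\big[(g_j)_{S_j}\mathbf 1\{|S_j|\le h\}\big]=\sum_I\Pr(I\subseteq S_j,\ |S_j|\le h)\,g_j^{=I}.$$
Then $0\le F_j\le Tg_j$, and $F_j$ has degree at most $h$.

Let $G_{a,b}=F_a\cdots F_b$, with empty products equal to one. Its component indexed by $I$ has squared norm at most $(2q^2)^{|I|}$. Its squared norm at degree $l$ is therefore at most $\lambda^l/l!$, where $\lambda=2q^2d\le h/8$. The sum over all $l$ is at most $e^{h/8}$. The sum over $l>h$ is at most $8^{-h}e^{8\lambda}\le e^{-h}$.

Let $L_{a,b}$ be the part of $G_{a,b}$ of degree at most $h$, and let $H_{a,b}=L_{a,b-1}F_b-L_{a,b}$. The function $H_{a,b}$ is a sum of components of $G_{a,b}$ with degrees in $(h,2h]$. By $4h$-wise uniformity,
$$\mathbb EL_{a,b}(Z)^2\le e^{h/8},\qquad \mathbb EH_{a,b}(Z)^2\le e^{-h},\qquad \mathbb EL_{1,J}(Z)\ge1-Je^{-h}.$$
Telescoping gives
$$G_{a,J}=L_{a,J}+\sum_{b=a}^JH_{a,b}\,G_{b+1,J}.$$

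Put $H=\sum_{a\le b}|H_{a,b}|$ and $\Lambda=\max_{a\le J+1}|L_{a,J}|$. At a point where $H\le1/2$, the identity gives $\max_aG_{a,J}\le2\Lambda$, and hence
$$G_{1,J}\ge L_{1,J}-2H\Lambda .$$
This inequality also holds where $H>1/2$, because its right side is then nonpositive. By Cauchy–Schwarz,
$$\mathbb EG_{1,J}(Z)\ge1-Je^{-h}-2J^2e^{-h/2}\sqrt{J+1}\,e^{h/16},$$
which proves (4).

*Step 2: decomposition.* We claim that every density $f$ is a mixture of distributions that fix a set $\mathcal F$ of coordinates and are dense on the others, with
$$\mathbb E|\mathcal F|\log2\le\mathrm{KL}(f)+1. \tag{5}$$

Start with the remainder $\phi=f$. While its mass $m=\mathbb E\phi$ is positive, choose $(\mathcal F,z)$ to maximize $2^{-|\mathcal F|}\phi_{\mathcal F}(z)$. Remove from $\phi$ its restriction to $\{y_{\mathcal F}=z\}$. By maximality, $g=\phi(z,\cdot)/\phi_{\mathcal F}(z)$ is dense, and $\phi_{\mathcal F}(z)\ge2^{|\mathcal F|}m$.

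On the support of the removed piece, $f\ge2^{|\mathcal F|}mg$. Since $\mathrm{KL}(g)\ge0$, the mean of $\log f$ under this piece is at least $|\mathcal F|\log2+\log m$. Average over the pieces, weighted by mass. The average of $\log(1/m)$ is at most $\int_0^1\log(1/x)\,dx=1$, which gives (5).

*Step 3: fixed coordinates.* Decompose each $f_j$. Consider one product of pieces, with total fixed set $\mathcal F$, fixed values $z$, and dense parts $g_j$. Put $I=S\cap\mathcal F$. The expectation for this product is
$$\mathbb E_I\,\mathbb E_Z\Big[|\Sigma|^{|I|}\,\mathbf 1\{Z_I=z_I\}\prod_jTg_j(Z)\Big].$$
If $|I|\le h$, the inner expectation is the conditional expectation of the product given $Z_I=z_I$. The other coordinates are then $4h$-wise uniform, so (4) applies. Averaged over the pieces, $\Pr(|I|>h)\le q(D+J)/(h\log2)$ by (5) and Markov's inequality. ∎

Now let $R$ agree with $Z$ on $S$ and be independently uniform elsewhere. Player $j$ holds $R_{\mathcal B_j}$ and private randomness. The players broadcast finite messages in a fixed order, for finitely many rounds. Let $\Pi$ be the transcript, and let $\Pi^0$ be the transcript when $R$ is uniform.

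**Proposition 4.2.** *If $Z$ is $6h$-wise uniform and $\mathcal I=I(\Pi;R\mid Z,S)$, then*
$$d_{\rm TV}(\Pi,\Pi^0)\le8\sqrt{q\mathcal I/h}+4qJ/h+8J^3e^{-h/3}.$$

The information $\mathcal I$ is measured on the true input, not on the uniform one. This is what will allow us to sum over rows.

*Proof.* A subscript $0$ refers to uniform $R$, independent of $S$. For a transcript prefix $\pi$, the probability of $\pi$ given $R$ factors over the players:
$$\Pr(\pi\mid R)=\Pr\nolimits_0(\pi)\prod_jf_j^\pi(R_{\mathcal B_j}),$$
where the $f_j^\pi$ are densities. Fix $D>0$, and call $\pi$ *light* if $\sum_j\mathrm{KL}(f_j^\pi)\le D$. Suppose first that $\zeta(D)\le1/2$.

For light $\pi$, Lemma 4.1 gives
$$\Pr(\pi)\ge(1-\zeta(D))\Pr\nolimits_0(\pi). \tag{6}$$
If $I\subseteq\mathcal B_j$ and $|I|\le h$, then given $Z_I=z$ the other blocks are $5h$-wise uniform. Applying the lemma to those blocks gives
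$$\Pr(\pi,\ S_j=I,\ R_I=z)\ge\tfrac12\Pr\nolimits_0(\pi,\ S_j=I,\ R_I=z). \tag{7}$$

Suppose player $j$ sends the next message after $\pi$. Given $(\pi,S,Z)$, the blocks of $R$ are independent. Block $j$ has law proportional to $f_j^\pi$, with its coordinates in $S_j$ fixed. The conditional information between the next message and $R$ is therefore a function $\iota(\pi,S_j,R_{S_j})\ge0$. The same function gives this information for uniform $R$, conditional on $(\pi,S,R_S)$. By the chain rule, $\mathcal I$ is the expected sum of $\iota$ over all messages.

Let $\bar\Pi$ be the transcript stopped at its first prefix that is not light. Let $S^*_j=S_j$ if $|S_j|\le h$, and $S^*_j=\mathcal B_j$ otherwise. In the latter case $\iota(\pi,S^*_j,R_{S_j^*})=0$. By (7) and the chain rule,
$$\mathcal I\ge\tfrac12I_0(\bar\Pi;R\mid S^*,R_{S^*}).$$

For independent coordinates and any fixed set $I$,
$$I_0(\bar\Pi;R_I)\le\sum_{t\in I}I_0(\bar\Pi;R_t\mid R_{<t}).$$
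Each coordinate lies in $S^*$ with probability at most $q+e^{-h}\le1/2$. Thus $I_0(\bar\Pi;R_{S^*}\mid S^*)\le\frac12I_0(\bar\Pi;R)$, and
$$\mathcal I\ge\tfrac14I_0(\bar\Pi;R)=\tfrac14\mathbb E_0\sum_j\mathrm{KL}(f_j^{\bar\Pi})\ge\tfrac D4\Pr\nolimits_0(\text{some prefix is not light}).$$

Together with (6), this gives $d_{\rm TV}(\Pi,\Pi^0)\le2\zeta(D)+4\mathcal I/D$. That bound is trivial when $\zeta(D)>1/2$. Take $D=\sqrt{h\mathcal I/q}$, or let $D\to0$ if $\mathcal I=0$. ∎

### 4.2. Proof of Theorem 2.2

Fix the algorithm's random seed. Since it knows $U_0$, $\delta$ and $A$, we may regard its input as $y_t^\circ$. In this subsection $u_1,\dots,u_s$ are the rows of $U^\circ$, and $u_{-i}$ denotes all of them except $u_i$.

**Step 1: reduction to posterior means.** Let $\Pi$ be a record of memory states that includes the final one. Put $m_i=\mathbb E[u_i\mid\Pi,A,u_{-i}]$. It suffices to show that
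$$\sum_{i\le s}\mathbb E\|m_i\|^2\le sr/200. \tag{8}$$

Indeed, let $Q=\hat P\hat P'$. Row $i$ of $(I-Q)U$ is $\delta(1-Q_{ii})u_i$ plus a function of $(\Pi,A,u_{-i})$. Its expected squared norm is at least
$$\delta^2\,\mathbb E\big[(1-Q_{ii})^2\|u_i-m_i\|^2\big]\ge\delta^2\big(r-\mathbb E\|m_i\|^2-2\,\mathbb E[Q_{ii}\|u_i\|^2]\big).$$
We have $\sum_iQ_{ii}=r$ and $\mathbb E\max_i\|u_i\|^2\le2r$. So (8) gives total error at least $\delta^2(0.995\,sr-4r^2)\ge0.99\,\delta^2sr$.

Suppose $d\le cr/p$, and condition further on all the data and on the clean positions. The posterior mean of $u_i$ is then its projection onto the span of those $a_t$ at which row $i$ is clean. Hence $\mathbb E\|m_i\|^2\le pd\le cr$, and (8) holds.

In the remaining case,
$$cr/p<d\le\frac{c\,sr^2}{NMp^2\log^4n}\le\frac{cr}{p^2\log^4n},$$
so $p\le\log^{-4}n$ and $d\le n^3$. Set
$$K=\lceil70\log n\rceil,\qquad q=2p(2K+1),\qquad h=\lfloor r/(180\log n)\rfloor .$$
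Cut $[1,d]$ into $J\le32dq/h$ intervals of length at most $h/(8q)$. Then (3) holds, $h\ge30\log n$, and $p^2Kd=O(r/\log^3n)$. Let $\Pi$ list the $NJ$ memory states at the ends of these intervals.

**Step 2: splitting the channel.** Divide all entries by $2B$ and reduce them modulo one to $[-\frac12,\frac12)$. Except with probability $1/n$, no clean entry exceeds $B$ in size, and the reduction changes nothing. On the circle, each observation is $\varphi_{it}=u_i'a_t/(2B)$ plus independent noise of law $p\delta_0+(1-p)$. Here $\delta_0$ is the point mass at zero, and functions stand for densities.

Let $V(x)=\sum_{|w|\le K}e^{2\pi\mathrm iwx}$, so that $|V|\le2K+1$. Define
$$\kappa=\frac{\delta_0+(2K+1)-V}{2K+1}.$$
This is a probability measure, and its Fourier coefficients vanish for $0<|w|\le K$. The key identity is
$$p\delta_0+(1-p)=\tfrac12\big[1+2p(V-1)\big]+\tfrac12\big[(1-q)+q\kappa\big]. \tag{9}$$
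Both brackets are probability measures. So we may generate each entry by first assigning it one of two types with a fair coin.

- A *low* entry has noise density $1+2p(V-1)$. Its $\chi^2$-divergence from uniform is $8p^2K$.
- A *high* entry equals $Z_{it}=\varphi_{it}+\xi_{it}$ with probability $q$, where $\xi_{it}\sim\kappa$. Otherwise it is an independent uniform *filler*. Let $S^{(i)}$ be the set of times at which the first case occurs in row $i$.

Let $\mathcal G_i$ consist of $A$, $u_{-i}$, all types, all low entries, and the pairs $(Z_{i'},S^{(i')})$ for $i'\ne i$. Only the low entries of row $i$ carry information about $u_i$, so $I(u_i;\mathcal G_i)\le8p^2Kd$. A distribution with mean $m$ has divergence at least $\|m\|^2/2$ from $\mathcal N(0,I)$. Hence
$$\mathbb E\big\|\mathbb E[u_i\mid\mathcal G_i]\big\|^2\le16p^2Kd=O(r/\log^3n). \tag{10}$$

**Step 3: the high entries have bounded independence.** Fix a row $i$ and one coordinate $v=u_{ij}$. Let $\mu$ be the law of the string $Z_i$, indexed by the high times of row $i$, given $(\mathcal G_i,v)$.

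*Claim.* $\mu$ is within total variation $\rho$ of a $6h$-wise uniform law, where $\mathbb E\rho\le n^{-2}$.

Let $u,\tilde u$ be independent posterior draws of $u_i$ given $(\mathcal G_i,v)$. Put $\Psi(x)=\mathbb Ee^{-x\|u-\tilde u\|^2}$, with the types held fixed. We first show that
$$\Psi(x)\le(1+x)^{-r/5}\qquad(x\ge0). \tag{11}$$

Let $\Lambda_u$ be the likelihood of the low entries of row $i$ relative to uniform, and let $\mathbb E_0$ treat those entries as uniform. By Cauchy–Schwarz, $\mathbb E_0\Lambda_u\Lambda_{\tilde u}\le(1+8p^2K)^d$ for any fixed $u,\tilde u$. Let $\bar\Lambda$ be the prior mean of $\Lambda_u$ given $v$, and let $\psi\in[0,1]$ be the posterior mean of $e^{-x\|u-\tilde u\|^2}$. Under the prior given $v$, the difference $u-\tilde u$ is $\mathcal N(0,2I_{r-1})$. Therefore
$$\Psi(x)=\mathbb E_0[\bar\Lambda\psi]\le\big(\mathbb E_0[\bar\Lambda^2\psi]\big)^{1/2}\le e^{4p^2Kd}(1+4x)^{-(r-1)/4}.$$
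Since $4p^2Kd\le r/10$, this gives (11) for $x\ge1$, and also $\Psi(1)\le e^{-r/4}$. For $x\le1$, Jensen's inequality gives $\Psi(x)\le\Psi(1)^x$. This completes the proof of (11).

Now consider the Fourier coefficient $\hat\mu(w)$ at an integer vector $w$. It vanishes unless every nonzero $w_t$ satisfies $|w_t|>K$. The Gaussian vectors $a_t$ at the high times are independent of the posterior of $u_i$. Integrating over them gives
$$\mathbb E|\hat\mu(w)|^2\le\Psi\Big(\sum_tx_t\Big),\qquad x_t=\frac{\pi^2w_t^2}{2B^2}.$$

Put $k=r/(30\log n)\ge6h$. If $w$ has at most $k$ nonzero entries, the weighted AM–GM inequality gives $1+\sum_tx_t\ge\prod_t(1+kx_t)^{1/k}$. Also $kx_t=\pi^2w_t^2/(6000\log^2n)\ge(ew_t/K)^2$. By (11),
$$\mathbb E|\hat\mu(w)|\le\prod_{t:\,w_t\ne0}\Big(\frac K{e|w_t|}\Big)^{6\log n}.$$
The sum of one factor over $|w_t|>K$ is at most $Kn^{-6}$. Let $\rho$ be the sum of $|\hat\mu(w)|$ over all $w$ with between $1$ and $6h$ nonzero entries. Then
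$$\mathbb E\rho\le(1+Kn^{-6})^d-1\le n^{-2}.$$

Let $g$ be the real function with exactly these Fourier coefficients, so $|g|\le\rho$. The probability measure $(\mu+\rho-g)/(1+\rho)$ is $6h$-wise uniform and is within $\rho$ of $\mu$. This proves the claim.

**Step 4: summing over rows.** The algorithm has finitely many transition maps, each with finite range. By martingale convergence, we may replace them by maps that read only finitely many binary digits of each entry, changing $\Pi$ with probability at most $1/n$. The alphabet is now finite. No bound below depends on its size.

Given $(\mathcal G_i,v)$, the algorithm defines a protocol as in Section 4.1. Each player holds the high entries of row $i$ in one interval. Its private randomness consists of the fillers of the other rows in that interval. The protocol depends on $\mathcal G_i$ but not on $v$. Its transcript $\Pi^0$ on uniform input is therefore independent of $v$ given $\mathcal G_i$.

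Let $\mathcal W$ denote all the underlying random variables except the fillers. Averaged over $(\mathcal G_i,v)$, the information cost of this protocol is
$$\mathcal I_i=I(\Pi;\text{fillers of row }i\mid\mathcal W).$$
Given $\mathcal W$, the fillers of different rows are independent. So $\sum_i\mathcal I_i\le H(\Pi)\le NJM$.

For each fixed value of $Z_i$ the cost is at most $NJM$. Replacing $\mu$ by the law in the claim therefore adds at most $\rho NJM$ to the cost, and moves the transcript by at most $\rho$ in total variation.

Let $\theta_{ij}$ be the total variation distance between $(v,\mathcal G_i,\Pi)$ and $(v,\mathcal G_i,\Pi^0)$, where $\Pi$ is the original algorithm's record. Proposition 4.2 and Jensen's inequality give
$$\frac1{sr}\sum_{i,j}\theta_{ij}\le8\sqrt{\frac{2qNJM}{sh}}+O\Big(\frac1h+\frac1n\Big)=O\Big(\sqrt c+\frac1{\log n}\Big). \tag{12}$$
The last step uses $J\le32dq/h$, $q/h=O(p\log^2n/r)$ and (2).

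**Step 5: conclusion.** Put $\bar v=\mathbb E[v\mid\mathcal G_i]$ and $\Delta=\mathbb E[v\mid\mathcal G_i,\Pi]-\bar v$. Then
$$\mathbb E|\Delta|=\mathbb E[(v-\bar v)\,\mathrm{sign}\,\Delta].$$
The right side becomes zero if $\Pi$ is replaced by $\Pi^0$ inside the sign. Couple the two transcripts given $(v,\mathcal G_i)$ so that they differ with probability $\theta_{ij}$. Cauchy–Schwarz then gives $\mathbb E|\Delta|\le2\sqrt{\theta_{ij}}$.

Since $\mathbb E\Delta^4\le48$, Hölder's inequality gives $\mathbb E\Delta^2=O(\theta_{ij}^{1/3})$. Finally, $\mathbb Em_{ij}^2\le\mathbb E\bar v^2+\mathbb E\Delta^2$. Summing over $i$ and $j$, and using (10) and (12), proves (8). ∎

### 4.3. Proof of Theorem 2.1

**Part 1.** Apply Theorem 2.2 with $s=n$, $U_0=0$ and $\delta=1$. It gives $\mathbb E\|\hat P'U\|_F^2\le0.01\,nr$. If $\sin\theta_{\max}\le0.9$, then $\|\hat P'U\|_F^2\ge0.19\|U\|_F^2$. Also $\|U\|_F^2\ge0.9\,nr$ except with exponentially small probability. Markov's inequality finishes the proof.

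**Part 2.** The algorithm stores $O(\alpha^2+b\alpha+nr)$ numbers of $O(\mathcal L)$ bits each, which fits in $M$ bits. It has at least $Nd/(3\alpha)\ge n/b$ windows, so it processes every row. We use two standard facts to prove correctness.

*Gaussian matrices are spread.* For a fixed unit vector, at least $3\alpha/4$ rows of an $\alpha\times r$ Gaussian matrix have inner product at least $0.1$ in size with it, except with probability $e^{-c\alpha}$. A $0.01$-net then shows that any half of the rows has least singular value at least $0.03\sqrt\alpha$. The two upper bounds follow, with slack, from the Gaussian operator-norm tail and a union bound over row subsets. So we may assume that the first $\alpha$ rows of $U$ and the coefficient matrix of each window used are spread, before and after rounding. We may also assume that every $u_i$ and every $a_t$ used has norm at most $2\sqrt r$.

*Matches count agreements.* Put $\gamma=\vartheta/20$. Condition on $(U,A)$, and fix $m$ entries, a tolerance $\tau\le n^{-3}$, and at most $e^{cpm}$ candidate predictions $\hat\ell$. An outlier falls within $\tau$ of a given prediction with probability at most $2\tau n\le\gamma p/2$. By Chernoff's bound, except with probability $e^{-cpm}$, every candidate satisfies
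$$\#\{|y-\hat\ell|\le\tau\}\le p\,\#\{|\ell-\hat\ell|\le\tau\}+\gamma pm. \tag{13}$$
Likewise, a fixed subset of $m_1$ of these entries contains at least $pm_1-\gamma pm$ clean ones. Step 1 has $m=\alpha^2$ and $e^{O(\alpha r\mathcal L)}$ candidates. Steps 2(b) and 2(c) have $m=\alpha$ and $e^{O(r\mathcal L)}$ candidates. The choice of $\alpha$ covers all three uses, with total failure probability at most $n^{-10}$.

*Step 1.* The rounded true factors match every clean entry. By (13), $\hat U\hat A$ is within $2\eta_1$ of the true block outside a set $\Omega$ of at most $2\gamma\alpha^2$ entries. Delete the rows and columns that contain more than $\vartheta\alpha$ entries of $\Omega$. The remaining row set $\mathcal R$ and column set $\mathcal C$ each have size at least $0.9\alpha$.

Let $E=U_{\mathcal R}A_{\mathcal C}-\hat U_{\mathcal R}\hat A_{\mathcal C}$. Write $E=E_1+E_2$, where $E_1$ is the projection of $E$ onto $\mathrm{span}(U_{\mathcal R})$. The rows of $E_2$ lie in the row space of $\hat A_{\mathcal C}$. Apply the spread property to the columns of $E_1$ and the rows of $E_2$. The restriction of each matrix to $\Omega$ then has Frobenius norm at most $\|E\|_F/4$. Hence $\|E\|_F\le2\eta_1\alpha+\|E\|_F/2$.

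With $G=\hat A_{\mathcal C}A_{\mathcal C}^\dagger$, it follows that
$$\|U_{\mathcal R}-\hat U_{\mathcal R}G\|\le4\eta_1\sqrt\alpha/c_0,\qquad\|G\|\le2/c_0,\qquad\|G^{-1}\|\le4/c_0 .$$
From now on, condition on the first $\alpha$ frames as well.

*Step 2(b).* The rounding of $Ga_t$ matches every clean entry in $\mathcal R$. By (13), $\hat U\hat a_t$ is within $2\eta_2$ of $\ell_t$ on at least $(0.8-2\gamma)\alpha\ge\alpha/2$ rows of $\mathcal R$. Since $\hat U$ is spread, $\|\hat a_t-Ga_t\|\le3\eta_2/c_0$.

*Step 2(c).* Every grid vector $v$ now satisfies $|v'(\hat a_t-Ga_t)|\le\eta_3/4$. So the rounding of $(G')^{-1}u_i$ matches every clean entry of row $i$. Moreover, any match for $v$ implies $|y_{it}-v'Ga_t|\le2\eta_3$.

Apply (13) to the predictions $v'Ga_t$. It shows that $|(G'\hat v_i-u_i)'a_t|\le2\eta_3$ on at least half of the window. By the spread property, $\|G'\hat v_i-u_i\|\le2\eta_3/c_0$. Finally,
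$$\sin\theta_{\max}(\hat P,P)\le\frac{\|U-\hat VG\|}{\sigma_{\min}(U)}\le\frac{2\sqrt n\,\eta_3}{c_0^2\sqrt\alpha}\le\varepsilon .\qquad∎$$
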